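# Dynamic Pricing with Finitely Many Unknown Markovian Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer who returns to the same seller is rarely a fresh sample. We study posted prices when the buyer's valuation moves among $K$ unknown points of $[0,1]$ according to an unknown Markov chain, whose transitions may depend on whether the last offer was accepted. The seller observes only acceptances and refusals. Regret is measured against the best *adaptive* seller who knows the valuations and the chain.

1. We prove a regret bound of order $\sqrt T$, the optimal dependence on the horizon, times a polynomial in $K$, in two parameters that equal one for i.i.d. buyers, and in $\ln(T/c)$, where $c$ is the smallest distance between valuations. The closest known guarantee for hidden chains with one-bit feedback is of order $T^{2/3}$, and it needs a known finite set of prices.
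2. We exhibit two obstacles that do not arise with i.i.d. buyers. If rare valuations can come in bursts, the regret can be $2^{\Omega(K)}\sqrt T$. If $c$ is exponentially small in $T$, the regret can be linear with four valuations.
3. Our method also improves the regret of regime switching bandits from $\widetilde O(T^{2/3})$ to $\widetilde O(\sqrt T)$.

## 1 Introduction

In dynamic pricing, a seller repeatedly posts a price and learns only whether it was accepted. For general i.i.d. valuations, the regret after $T$ rounds is of order $T^{2/3}$ [10]. Cesa-Bianchi, Cesari and Perchet [5] asked whether the problem becomes as easy as a finite-armed bandit when valuations take $K$ unknown values. They proved a lower bound of order $\sqrt{KT}$, and matched it up to logarithms and a term depending on the spacing of the valuations. That term was later removed [4, 14].

One motivation given in [5] is a single buyer, such as an advertiser, whose value depends on a private context with finitely many states. Contexts of this kind tend to persist, and purchases change them through satiation or habit. The natural model is then a Markov chain on the $K$ valuations.

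In this model the best fixed price is a weak benchmark. Section 4 contains an example with four valuations in which no fixed price earns more than $0.25$ per round, while an adaptive seller earns more than $0.35$. We therefore compete with the best seller who knows the instance and receives the same one-bit feedback. This seller solves a partially observable Markov decision process (POMDP). Its prices collect revenue, probe the hidden valuation, and steer it.

We show that the $\sqrt T$ rate survives, with polynomial dependence on $K$ (Theorem 3). Estimating the chain and then trusting the estimate would not give this rate. Accuracy $\delta$ costs $\delta^{-2}$ rounds, and it can leave a loss of order $\delta$ per round when two policies are nearly tied. The two costs balance at $T^{2/3}$. Estimation while exploiting is also problematic, because the prices used by good policies need not identify the chain.

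Our seller explores for about $\sqrt T$ rounds, which gives accuracy $\delta=T^{-1/4}$ and locates only the frequent valuations. The main step of the analysis concerns the chains that remain plausible. We show that, under any policy, their prediction error is comparable to a seminorm of a vector of polynomial dimension, up to about $\delta^2$ per round. This is enough for optimism to work as it does in linear bandits. The rare valuations are handled by a randomized rounding of prices, which costs nothing unless a valuation lies nearby and detects that valuation otherwise.

## 2 Further related works

Pricing in a hidden Markov market with a known model is studied in [2]. Drifting valuations without a Markov model are studied in [7, 16].

The closest learning problem is the regime switching bandit of Zhou et al. [19], where a hidden chain, unaffected by the learner, sets the means of finitely many Bernoulli arms. They obtain regret $\widetilde O(T^{2/3})$ for positive invertible transition matrices and full-rank mean matrices. The same rate is obtained for a class of POMDPs in [18]. The $\sqrt T$ bounds with polynomial constants that we know of either compete with memoryless policies [3], or require the law of a single observation to determine the law of the hidden state [13, 17]. One bit cannot do this when $K>2$. For episodic POMDPs in which several observations are needed, regret of order $T^{2/3}$ is in general unavoidable with polynomial constants [6].

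We borrow several ideas.

- Exploring first and then linearizing appears in bandit problems in [9, 12].
- Optimism over models, analyzed by an $\ell_1$ pigeonhole argument, follows [13]. Our proof of the pigeonhole lemma uses weights like those of [8].
- Refining price intervals on demand is a form of zooming [11].

Exponential forgetting of hidden Markov filters is classical for positive matrices [1]. The criterion of [15] allows zeros, but for deterministic answers it needs rows that overlap by more than $1/2$. Lemma 1 covers every positive overlap, by an argument we have not seen elsewhere.

## 3 Preliminaries and definitions

An instance consists of a set $\mathcal V\subset[0,1]$ of at most $K$ valuations, a law for $V_1$, and two stochastic matrices $P_0,P_1$ on $\mathcal V$. None of these is known to the seller. In each round $t=1,\dots,T$:

1. the seller posts $X_t\in[0,1]$;
2. the seller observes $Y_t=\mathbb I\{V_t\ge X_t\}$ and earns $X_tY_t$;
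3. the next valuation $V_{t+1}$ is drawn from $P_{Y_t}(V_t,\cdot)$.

A buyer with valuation $1$ never refuses, so by convention $P_0(1,\cdot)=P_1(1,\cdot)$. A *policy* chooses prices, possibly at random, from past prices and answers. Let $\mathrm{OPT}_T$ be the largest expected revenue of any policy on the given instance. The regret is
$$R_T=\mathrm{OPT}_T-\mathbb E\sum_{t=1}^TX_tY_t .$$
For i.i.d. valuations this is the regret of [5].

The *overlap* of two laws $p,p'$ is $\sum_j\min\{p_j,p_j'\}$. We use three assumptions.

- **(A1)** Any two rows taken from $P_0,P_1$ have overlap at least $\gamma>0$.
- **(A2)** $P_y(i,j)\le\kappa\,\nu(j)$ for all $i,j,y$, where $\nu$ is the stationary law of $P_1$.
- **(A3)** Distinct valuations are at least $c$ apart.

By (A1), $\nu$ is unique, and after $m$ rounds at price $0$ the law of the valuation is within $(1-\gamma)^m$ of $\nu$ in total variation. Every i.i.d. instance has $\gamma=\kappa=1$, however rare its valuations are. If all transition probabilities are at least $p$, one can take $\gamma=p$ and $\kappa=1/p$. Zeros and singular matrices are allowed.

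The seller is given $T$ and the bounds $K,\gamma,\kappa,c$. The notation $\widetilde O$ hides an absolute constant times an absolute power of $\ln(T/c)$.

## 4 Lower bounds

The lower bound $\Omega(\sqrt{KT})$ of [5, Theorem 1], valid for $K\ge3$ and $T\ge K^3$, applies with $\gamma=\kappa=1$ and $c=\Omega(1/K)$. We now show that neither (A2) nor (A3) can be dropped, even when $P_0=P_1$. The first result is proved in Appendix A.

**Theorem 1.** *For all large $K$, all $T$ large enough in terms of $K$, and every seller, there is an instance with at most $K$ valuations, $\gamma=1/2$ and $c=\Omega(1/K)$ on which $R_T\ge2^{\Omega(K)}\sqrt T$.*

The second result contrasts with the i.i.d. case, where spacing does not matter [4, 14].

**Theorem 2.** *For every $T$ and every seller, there is an instance with $K=\kappa=4$, $\gamma=10^{-4}$ and $c=2^{-T}/300$ on which $R_T\ge0.09\,T-O(1)$.*

*Proof.* Let $v=2jc$ with $j$ uniform on $\{1,\dots,2^T\}$. The valuations are $v,\ v+c,\ 1/2,\ 1$, and $v+c\le0.01$. In each round, with probability $\gamma$, the chain resets to the uniform law. Otherwise $v$ moves to $1$, $v+c$ moves to $1/2$, and both $1/2$ and $1$ move to a uniform element of $\{v,v+c\}$. The chain starts from the uniform law, which is stationary.

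An informed seller can work in blocks of 100 rounds, each of which is free of resets with probability at least $0.99$. It posts $v+c$ until the first refusal, which takes at most four rounds on average in such a block. From then on it knows which rounds have a low valuation. By posting $v+c$ in those rounds, it learns the next valuation and collects it in full. It earns at least $0.99\cdot48\cdot\frac34>35$ per block.

It suffices to consider a deterministic uninformed seller. Such a seller has at most $2^{t-1}$ possible prices in round $t$, so $\sum_t\mathbb P(v<X_t\le v+c)\le1$. If $X_t\notin(v,v+c]$, the answer does not distinguish the two low valuations, which are equally likely whatever $V_{t-1}$ is. Given the answers so far and the event $V_{t+1}\ge1/2$, the valuation $V_{t+1}$ is then uniform on $\{1/2,1\}$, and no price earns more than $1/2$ on average. The total expected revenue is thus at most $0.26\,T+1$. ∎

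## 5 Prediction errors near the truth

This section develops the tools for the upper bound, in a form that also covers Appendix C. Set
$$n=\lceil\sqrt T\rceil,\qquad\zeta=T^{-5},\qquad L=3+\lceil44\gamma^{-2}\ln T\rceil,\qquad\Lambda=3(L+2)/\gamma .$$

Fix a finite state set $\Omega$, a finite action set, and a reward in $[0,1]$ for each action $x$ and answer $y\in\{0,1\}$. A *model* $\theta$ consists of a set $\Sigma_\theta\subseteq\Omega$ of at most $K+2$ states, an initial law $\rho^\theta$, and $\Omega\times\Omega$ matrices
$$M^\theta(x,y)=O^\theta(x,y)P_y^\theta .$$
Here $P_0^\theta,P_1^\theta$ are stochastic, and $O^\theta(x,0),O^\theta(x,1)$ are nonnegative diagonal matrices summing to the identity. Entry $(i,j)$ of $M^\theta(x,y)$ is the probability of answer $y$ and next state $j$, given state $i$ and action $x$.

A law is *full* for $\theta$ if it is supported on $\Sigma_\theta$ and gives each element mass at least $\zeta$. The *rows of $\theta$* are the rows of $P^\theta_0$ and $P^\theta_1$. We require the following.

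- The law $\rho^\theta$ and all rows of $\theta$ are full.
- Any two rows of $\theta$ have overlap at least $\gamma/2$. By concavity, so do any two mixtures of rows.
- An answer to $x$ that is possible in some state of some model under consideration is possible under every full law of every such model.

For a history $h$ of actions and answers, let $M^\theta(h)$ be the corresponding product of matrices. Let $\Phi^\theta(b,h)$ be the row vector $bM^\theta(h)$ normalized to mass one. The *belief* of $\theta$ about the next state is $b^\theta(h)=\Phi^\theta(\rho^\theta,h)$. For nonempty $h$ it is a mixture of rows, so beliefs are always full. We write $p^\theta(h,x)$ for the resulting probability of answer $1$ to action $x$.

### Forgetting

**Lemma 1.** *Let $b$ be a law on $\Sigma_\theta$ and let $b'$ be full. Let $h$ be generated by running any policy for $m\ge L-3$ rounds in $\theta$, starting from $b$. Then $\mathbb E\|\Phi^\theta(b,h)-\Phi^\theta(b',h)\|_1\le T^{-2}$.*

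*Proof.* Drop $\theta$ and put $g=\gamma/2$. For nonnegative vectors $u,u'$, define
$$a(u,u')=\sum_{i<j}|u_iu_j'-u_ju_i'|\le\|u\|_1\|u'\|_1 .$$
This is the $\ell_1$ norm of $u\wedge u'$. It is also the area of the Minkowski sum of the planar segments $[0,(u_i,u_i')]$. That polygon is the Minkowski sum of the two polygons of $(uO(x,y),u'O(x,y))$, $y=0,1$. The Brunn–Minkowski inequality gives
$$\sum_y\sqrt{a(uO(x,y),u'O(x,y))}\le\sqrt{a(u,u')} .$$

Any two rows can be written as $s+r$ and $s+r'$, with nonnegative parts of masses $g$ and $1-g$. Their wedge product is $s\wedge r'+r\wedge s+r\wedge r'$, which has norm at most $2g(1-g)+(1-g)^2=1-g^2$. By bilinearity, $a(uP_y,u'P_y)\le(1-g^2)\,a(u,u')$.

Let $\pi(h)$ be the product of the policy's action probabilities along $h$, and put $u_h=bM(h)$, $u_h'=b'M(h)$. By induction on $m$,
$$\sum_h\pi(h)\sqrt{a(u_h,u_h')}\le(1-g^2)^{m/2}.$$
For probability vectors we have $p_i-p_i'=\sum_j(p_ip_j'-p_jp_i')$, so $\|p-p'\|_1\le2a(p,p')\le2\sqrt{a(p,p')}$. The probability of $h$ is $\pi(h)\|u_h\|_1$, and $\|u_h\|_1\le\|u_h'\|_1/\zeta$. The expectation in the lemma is therefore at most $2\zeta^{-1/2}(1-g^2)^{m/2}\le T^{-2}$. ∎

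Let $W_m^\theta(b)$ be the optimal expected reward over $m$ rounds of $\theta$, starting from $b$.

**Lemma 2.** *For each $\theta$ and $m\le T$, there is an interval $J_m$ of length $\Lambda$ that contains $W^\theta_m(b)$ for every law $b$ on $\Sigma_\theta$. Moreover, if $b$ is full, there is a vector $\alpha$ with entries in $J_m$ such that $W^\theta_m(b)=\langle b,\alpha\rangle$ and $W^\theta_m(b')\ge\langle b',\alpha\rangle$ for all laws $b'$ on $\Sigma_\theta$.*

*Proof.* The value of a fixed policy is linear in the initial law and $T$-Lipschitz in $\ell_1$. Hence $W_m$ is $T$-Lipschitz too. Let $s_m=\max W_m-\min W_m\le m$.

Let $m>L+1$ and take any $b,b'$. Considering the first round gives mixtures of rows $p,p'$ with $W_m(b)\le1+W_{m-1}(p)$ and $W_m(b')\ge W_{m-1}(p')$. Both $p$ and $p'$ dominate $g\mu$ for some law $\mu$, where $g=\gamma/2$. From either of them, play the first $L$ rounds of an optimal policy for $p$, and then continue optimally. Writing $W=W_{m-L-1}$, we get
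$$W_{m-1}(p)\le L+g\,\mathbb E_\mu W(\Phi(p,h))+(1-g)\max W,$$
$$W_{m-1}(p')\ge g\,\mathbb E_\mu W(\Phi(p',h))+(1-g)\min W .$$
By Lemma 1, both expectations are within $1/T$ of $\mathbb E_\mu W(\Phi(\mu,h))$. Thus $s_m\le L+2+(1-g)s_{m-L-1}$, and so $s_m\le2(L+2)/\gamma$ for all $m$.

Now let $b$ be full, and let $\alpha(i)$ be the value from state $i$ of an optimal policy for $b$. Then $\alpha(i)\le\max W_m$. If $m>L$, the policy is optimal for $\Phi(b,h)$ after $L$ rounds. Lemma 1, applied to the point mass at $i$ and to $b$, gives
$$\alpha(i)\ge\min W_{m-L}-1\ge\min W_m-L-1 .$$
The last bound is trivial for $m\le L$. The interval $[\min W_m-L-1,\max W_m]$ has length at most $\Lambda$. ∎

### Linearization

Let $e_j$ be the point mass at $j$, and define
$$\operatorname{dist}_{\theta\theta'}(j)=\max_x\sum_y\big\|e_j\big(M^\theta(x,y)-M^{\theta'}(x,y)\big)\big\|_1 .$$
A family $\Theta$ of models is *$\delta$-narrow* if $\sum_jp_j\operatorname{dist}_{\theta\theta'}(j)\le\delta$ for all $\theta,\theta'\in\Theta$ and every row $p$ of $\theta$. Two models in a narrow family may disagree completely about rare states.

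Fix a true model $\star\in\Theta$. For an $n$-round policy $\pi$, the *prediction error* of $\theta$ is
$$\operatorname{err}(\theta,\pi)=\mathbb E\sum_{t=1}^n|d_t^\theta|,\qquad d_t^\theta=p^\theta(h_{t-1},X_t)-p^\star(h_{t-1},X_t),$$
where the histories $h_t$ are generated by $\pi$ and $\star$.

**Lemma 3.** *Let $\Theta$ be finite and $\delta$-narrow, with $\delta\ge T^{-1/4}$. Let $\mathcal A$ be a set of actions, and put $D=8|\mathcal A|^3(K+2)^2$ and $\eta=2L+7nL^2\delta^2$. There are vectors $z_\theta\in[-1,1]^D$, $\theta\in\Theta$, with the following property. For every $n$-round policy $\pi$ with actions in $\mathcal A$, there is a seminorm $\|z\|_\pi\le8nL(K+2)\|z\|_\infty$ on $\mathbb R^D$ such that, for all $\theta\in\Theta$,*
$$\operatorname{err}(\theta,\pi)\le\|z_\theta\|_\pi+\eta,\qquad\|z_\theta\|_\pi\le2L\operatorname{err}(\theta,\pi)+\eta .$$

*Proof.* We use the following consequence of narrowness several times.

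> **(S)** Suppose the law of the current state is a mixture of rows of $\theta$, as it is after any round generated by $\theta$. Generating the next $m\le L$ rounds by $\theta'$ instead of $\theta$ changes the joint law of the history and the final state by at most $L\delta$ in $\ell_1$.

To see this, use $\theta$ for $i$ rounds and $\theta'$ afterwards. Consecutive values of $i$ give laws at distance at most $\delta$.

Fix a history $h$ of length $t$, with $L<t\le n-L$. A *window* $w=(w_1,\dots,w_L)$ lists the next $L$ action–answer pairs. Let $q_b^\theta$ be its law when $\pi$ continues from $h$, the state in round $t+1$ has law $b$, and the rounds are generated by $\theta$. Extend this definition linearly to signed $b$. Abbreviate $b^\theta=b^\theta(h)$.

*Step 1: a seminorm on windows.* Write $w=(w^-,x,y)$, where $(x,y)$ is the last pair. For a signed measure $q$ on windows, put
$$G^\theta(q)=\sum_{w^-,x}\Big|q(w^-,x,1)-p^\theta(hw^-,x)\sum_yq(w^-,x,y)\Big|,\qquad|q|_h=\max_{\theta\in\Theta}G^\theta(q),$$
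with $p^\theta=0$ on impossible histories. These are seminorms bounded by $\|q\|_1$, and
$$G^\theta(q_{b^\star}^\star)=\mathbb E\big[|d_{t+L}^\theta|\;\big|\;h\big].\tag{1}$$

Suppose $q$ is a law in which all rounds of the window after the first are generated by $\theta$. Then
$$G^\theta(q)\le T^{-2}.\tag{2}$$
Indeed, condition on the first two rounds. The next state lies in $\Sigma_\theta$ and the belief of $\theta$ is full, so Lemma 1 applies to the following $L-3$ rounds.

For a law $b$ and any $\theta'$, fact (S) shows that $q_b^\theta$ is within $L\delta$ of a law to which (2) applies for $\theta'$. Hence $|q_b^\theta|_h\le2L\delta$. For signed $b$ it follows that
$$|q_b^\theta|_h\le2L\delta\|b\|_1 .\tag{3}$$

*Step 2: beliefs are close on average.* We claim that, over the draw of $h$,
$$\mathbb E\|b^\theta-b^\star\|_1\le3L\delta .\tag{4}$$
Condition on the history $h'$ of the first $t-L\ge1$ rounds. For a signed measure $q$ on the next $L$ pairs and the final state, consider the seminorm
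$$\sum_w\Big\|q(w,\cdot)-b^\theta(h'w)\sum_jq(w,j)\Big\|_1\le2\|q\|_1 .$$
At the true law it equals $\mathbb E[\|b^\theta-b^\star\|_1\mid h']$. If these $L$ rounds are generated by $\theta$ instead, it is at most $T^{-2}$, by Lemma 1 after conditioning on the first of them. By (S), the two laws are within $L\delta$. This proves (4).

*Step 3: expansion.* Append two rounds with a fixed action of $\mathcal A$ to the window, and sum out their answers at the end. Write $M_i^\theta=M^\theta(w_i)$, and let $\pi(w)$ be the product of the action probabilities along $w$. By telescoping, $q^\theta_{b^\star}-q^\star_{b^\star}$ is given by
$$\sum_{i=1}^L\pi(w)\,b^\star M_1^\star\cdots M_{i-1}^\star\,(M_i^\theta-M_i^\star)\,M_{i+1}^\theta M_{i+2}^\theta\cdots M_{L+2}^\theta\mathbf 1 .$$
In term $i$, the signed measure on histories and states after round $i$ has norm at most $\delta$, by narrowness. Keep $M_{i+1}^\theta$, and replace $\theta$ by $\star$ in all later factors. By (S), this changes the term by at most $\delta\cdot L\delta$ in $\ell_1$.

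The new sum depends on $\theta$ only through the matrices
$$\big(M^\theta(u)-M^\star(u)\big)M^\theta(u')M^\star(u''),\qquad u,u',u''\in\mathcal A\times\{0,1\}.$$
The dependence is linear, and it involves only rows and columns in $\Sigma_\star$. Let $z_\theta$ list these entries, padded with zeros. This vector does not depend on $\pi$ or $h$. We have obtained a linear map $\mathcal L_h$, independent of $\theta$, such that
$$\|q^\theta_{b^\star}-q^\star_{b^\star}-\mathcal L_hz_\theta\|_1\le L^2\delta^2 .\tag{5}$$
For any $z$, summing over $i$, the three answers and the column gives $\|\mathcal L_hz\|_1\le8L(K+2)\|z\|_\infty$.

*Step 4: conclusion.* Define
$$\|z\|_\pi=\sum_{t=L+1}^{n-L}\mathbb E\,|\mathcal L_{h_t}z|_{h_t}.$$
Apply (2) to $q^\theta_{b^\star}$. Together with (1) and (5), this gives
$$\mathbb E\big[|d^\theta_{t+L}|\;\big|\;h\big]\le T^{-2}+L^2\delta^2+|\mathcal L_hz_\theta|_h .$$
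Summing over $t$, and bounding the first $2L$ errors by one, proves the first inequality.

In the other direction, (5) and (3) give
$$|\mathcal L_hz_\theta|_h\le L^2\delta^2+\|q^\theta_{b^\theta}-q^\star_{b^\star}\|_1+2L\delta\|b^\theta-b^\star\|_1 .$$
The two laws in the middle term have successive answer probabilities $p^\theta$ and $p^\star$. Their distance is therefore at most $2\sum_{i=1}^L\mathbb E[|d^\theta_{t+i}|\mid h]$. Taking expectations, using (4) and summing over $t$ proves the second inequality. ∎

## 6 Upper bound

Let $N$ be the least power of two with $N\ge\max\{T,1/c\}$. The seller posts only *ticks*, that is, elements of $\Omega=\{0,1/N,\dots,1\}$.

Rounding all valuations down to ticks keeps them distinct and does not change the answer to any tick. It lowers $\mathrm{OPT}_T$ by at most one. Indeed, a price $x$ can be replaced by the rounded value of the least valuation that is at least $x$, or by $1$ if there is none. This preserves every answer and loses at most $1/N$ per round. From now on, all instances have valuations in $\Omega$ and are required to satisfy only (A1) and (A2).

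We may assume that $2(K+2)$, $\kappa$, $1/\gamma$ and $K\ln N$ are at most $T$, and that $T$ exceeds an absolute constant. Otherwise the bound below is trivial.

### Search phase

Let $\varepsilon=T^{-1/4}/(100\kappa^2K^2)$. A *trial* at $(x,x')$ posts $0$ for $L$ rounds, then $x$, then $x'$. To *measure* $(x,x')$ is to run $\lceil C\varepsilon^{-2}\ln T\rceil$ trials and record the frequencies of the four answer pairs.

An instance is *consistent* if each recorded frequency is within $\varepsilon$ of the corresponding probability when the valuation facing $x$ has law $\nu$. By Azuma's inequality, for a suitable absolute $C$, the true instance is consistent with probability at least $1-1/T$.

Measuring pairs $(x,0)$ estimates the $\nu$-mass of any interval of ticks within $2\varepsilon$. The search starts from the interval $\Omega$. An interval with estimated mass above $2\varepsilon$ is halved and searched recursively, unless it is a single tick, in which case it is added to a set $\mathcal H$. Finally, the search measures all pairs of ticks from $\mathcal H\cup(\mathcal H+1/N)$.

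Each consistent instance is turned into a model as follows.

- The set $\Sigma_\theta$ consists of its valuations together with $0$ and $1$. The initial law is $\nu$, and $O(x,1)$ is the diagonal indicator of $\{v\ge x\}$.
- Ticks that are not valuations receive the rows of the smallest valuation.
- The initial law and all rows are rounded to laws on $\Sigma_\theta$ whose entries are positive multiples of $\zeta$. This moves each by at most $2(K+2)\zeta\le T^{-4}$ in $\ell_1$.

These models meet the requirements of Section 5. The states $0$ and $1$ make both answers possible at every positive price. Let $\Theta$ be the resulting family and put $\beta=\ln(T|\Theta|)$. Counting supports and rounded rows gives $\beta=O(K^2\ln N)$.

**Lemma 4.** *If the true instance is consistent, the search takes $\widetilde O(\kappa^4K^6\gamma^{-2}\sqrt T)$ rounds and $\Theta$ is $T^{-1/4}$-narrow.*

*Proof.* An interval with estimated mass above $2\varepsilon$ contains a valuation. So there are at most $K$ such intervals at each depth, $|\mathcal H|\le K$, and $O(K\ln N+K^2)$ pairs are measured. This gives the duration.

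For a consistent instance, let $\Pi_y(i,j)=\nu(i)P_y(i,j)$. The answer pairs $(1,1)$ and $(0,1)$ have probabilities $\Pi_1([x,1]\times[x',1])$ and $\Pi_0([0,x)\times[x',1])$. Thus, for $i,j\in\mathcal H$, each $\Pi_y(i,j)$ is a signed sum of at most four measured probabilities. For $i=1$ and $y=0$ this uses the convention of Section 3.

A valuation outside $\mathcal H$ has $\nu$-mass at most $4\varepsilon$. By (A2), the $\Pi_y$-mass outside $\mathcal H^2$ is at most $8\kappa K\varepsilon$. Two consistent instances therefore satisfy
$$\|\Pi_y-\Pi_y'\|_1\le8K^2\varepsilon+16\kappa K\varepsilon\le24\kappa K^2\varepsilon .$$
It follows that
$$\sum_j\nu(j)\|P_y(j,\cdot)-P_y'(j,\cdot)\|_1\le\|\Pi_y-\Pi_y'\|_1+\|\nu-\nu'\|_1\le48\kappa K^2\varepsilon .$$
Summing over $y$ and using (A2) gives narrowness $96\kappa^2K^2\varepsilon$ before rounding. Rounding adds at most $4T^{-4}$, so the total is at most $T^{-1/4}$. ∎

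### Optimistic phase

The seller keeps a partition of the ticks into *cells*. Initially these are
$$\{0\},\ (0,\tfrac12],\ (\tfrac12,\tfrac34],\ \dots,\ (1-\tfrac2N,1-\tfrac1N],\ (1-\tfrac1N,1].$$
To *quote* a cell containing one tick is to post that tick. To quote a larger cell $I=(l,r]$ is to post $l$ or $2r-l$ with equal probability. Both prices lie in $\Omega$, and this remains true when cells are halved.

The *shadow* of a larger cell is $S(I)=[l,2r-l)$. The shadow of a one-tick cell is empty. Each larger cell has a counter, initially zero. When the cell is quoted, a sale at $l$ adds $2$ to its counter and a sale at $2r-l$ subtracts $2$. Put $\omega=\sqrt{8T\ln(2NT)}$.

> **Algorithm 1.** Run the search phase and build $\Theta$. Then, for episodes $k=1,2,\dots$, until time runs out:
>
> 1. For each $\theta$, sum $(Y_t-p^\theta(h_{t-1},X_t))^2$ over the rounds of earlier episodes, with histories restarted in each episode. Let $\Theta_k$ contain the models whose sum is within $\beta$ of the minimum.
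> 2. Choose $\theta_k\in\Theta_k$ maximizing $W_n^\theta(\rho^\theta)$.
> 3. Post $0$ for $L$ rounds. These rounds are not part of the episode.
> 4. For $n$ rounds, compute a tick that is optimal in $\theta_k$, given the episode's history and remaining length, and quote its cell. Call this policy $\pi_k$.
> 5. Halve every cell whose counter exceeds $\omega$.

If $\Theta$ is empty, the seller posts arbitrary prices.

**Theorem 3.** *On every instance with at most $K$ valuations satisfying (A1)–(A3), Algorithm 1 has regret*
$$R_T=\widetilde O\Big(\big(K^7\gamma^{-7}+\kappa^4K^6\gamma^{-2}\big)\sqrt T\Big).$$

*Proof.* *Step 1: reduction to episodes.* At a cost of one in regret, condition on a search outcome for which the true instance is consistent. Let $\star\in\Theta$ be its model, and let $\bar k\le\sqrt T$ be the number of complete episodes.

By the idle rounds and the rounding bound, we can couple the episodes, with failure probability at most $1/T$, to episodes that each start afresh from $\rho^\star$ and follow $\star$. We analyze the latter. Write $W^\star=W_n^\star(\rho^\star)\le n$. Cutting the horizon into blocks of $n$ rounds and using Lemma 2,
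$$\mathrm{OPT}_T\le\lceil T/n\rceil(W^\star+\Lambda)+O(1).$$
If $T_0$ is the duration of the search and $\mathrm{rev}_k$ is the revenue of episode $k$, we get
$$R_T\le T_0+O(\Lambda\sqrt T)+\mathbb E\sum_{k\le\bar k}(W^\star-\mathrm{rev}_k).\tag{6}$$

*Step 2: confidence sets.* The excess squared loss of $\theta$ over $\star$ in round $t$ is $(d_t^\theta)^2-2d_t^\theta(Y_t-p_t^\star)$, where $p_t^\star=p^\star(h_{t-1},X_t)$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-1/T$, for all $\theta$ and at all times,
$$\sum_t2d_t^\theta(Y_t-p_t^\star)\le\tfrac12\sum_t(d_t^\theta)^2+\beta .$$
On this event $\star\in\Theta_k$ for all $k$. Also, each $\theta\in\Theta_k$ satisfies $\sum_t(d_t^\theta)^2\le4\beta$ over the earlier episodes, and hence $\sum_t|d_t^\theta|\le2\sqrt{\beta T}$.

Let $\xi_j\in[0,n]$ be the sum of $|d_t^\theta|$ over episode $j$. Its conditional mean is $\operatorname{err}(\theta,\pi_j)$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_j\big(\operatorname{err}(\theta,\pi_j)/(2n)-\xi_j/n\big)$ is a supermartingale. Ville's inequality and a union bound over $\theta$ show that, outside a further event of probability $1/T$,
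$$\sum_{j<k}\operatorname{err}(\theta_k,\pi_j)\le4\sqrt{\beta T}+2n\beta\le6n\beta\qquad\text{for all }k.\tag{7}$$

*Step 3: shadows.* Call round $t$ a *hit* of $I$ if $I$ is quoted and $V_t\in S(I)$. Given the past and $V_t$, the mean increment of the quoted counter is $\mathbb I\{V_t\in S(I)\}$, and the increment differs from its mean by at most $2$. There are fewer than $N$ dyadic cells with more than one tick. By Azuma's inequality, with probability at least $1-1/T$, every counter always stays within $\omega$ of its number of hits.

On this event, a cell is halved only if its shadow meets $\Sigma_\star$. A point lies in at most two shadows at each dyadic scale. So only $O(K\ln N)$ cells ever exist, and all the policies $\pi_k$ use a common set $\mathcal A$ of $O(K\ln N)$ prices. A cell has at most $2\omega$ hits before the last episode in which it is used. Therefore
$$\mathbb E[\text{total number of hits}]=O\big(K(\omega+n)\ln N\big).\tag{8}$$

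*Step 4: one episode.* Let $\theta=\theta_k$. Consider a round with $m$ rounds remaining, belief $b=b^\theta(h)$, optimal tick $x$ and cell $I$. Let $Q(x')$ be the value in $\theta$ of posting $x'$ and continuing optimally. We claim that, averaging over the quoted price,
$$\mathbb E\,Q(X_t)\ge W_m^\theta(b)-(\Lambda+1)\,b(S(I)).\tag{9}$$

This is clear for a one-tick cell. Otherwise, let $\alpha^0,\alpha^1$ be the vectors of Lemma 2, for $m-1$ rounds, at the two beliefs that can follow $x$. For every tick $x'$,
$$Q(x')\ge\sum_vb(v)\Big(x'y+\big\langle P_y^\theta(v,\cdot),\alpha^y\big\rangle\Big),\qquad y=\mathbb I\{v\ge x'\},$$
with equality at $x'=x$. A valuation outside $S(I)$ gives the same answer to $x$, $l$ and $2r-l$, and the mean quoted price is $r\ge x$. So its term does not decrease on average. For a valuation inside $S(I)$, the bracket changes by at most $\Lambda+1$. This proves (9).

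The mass of the shadow is the difference between the sale probabilities at the two quoted prices. Hence
$$b^\theta(h)(S(I))\le b^\star(h)(S(I))+2\,\mathbb E\big[|d_t^\theta|\;\big|\;h\big],$$
and the first term on the right is the conditional probability of a hit. By Lemma 2, the true conditional mean of $X_tY_t+W_{m-1}^\theta(b^\theta(h_t))$ is at least $Q(X_t)-(\Lambda+1)|d_t^\theta|$. Telescoping over the episode gives, conditionally on earlier episodes,
$$W_n^{\theta_k}(\rho^{\theta_k})-\mathbb E\,\mathrm{rev}_k\le(\Lambda+1)\Big(\mathbb E[\text{hits in episode }k]+3\operatorname{err}(\theta_k,\pi_k)\Big).\tag{10}$$

*Step 5: summing the errors.* Fix an outcome in the good events of Steps 2 and 3. Lemma 3 is deterministic, so we may apply it with $\delta=T^{-1/4}$ and the realized set $\mathcal A$. Then $D=\widetilde O(K^5)$ and $\eta=O(L^2)$. By (7),
$$\|z_{\theta_k}\|_2+\sum_{j<k}\|z_{\theta_k}\|_{\pi_j}\le B:=\sqrt D+12Ln\beta+\bar k\eta=\widetilde O(K^2\gamma^{-4}\sqrt T).$$
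Every prediction error is at most $n\le B$. Lemma 3 and Lemma 5 of Appendix B now give
$$\sum_{k\le\bar k}\operatorname{err}(\theta_k,\pi_k)\le\bar k\eta+\sum_{k\le\bar k}\min\{\|z_{\theta_k}\|_{\pi_k},B\}=\widetilde O(BD)=\widetilde O(K^7\gamma^{-4}\sqrt T).\tag{11}$$

When $\star\in\Theta_k$, we have $W^\star\le W_n^{\theta_k}(\rho^{\theta_k})$. The bad events have probability $O(1/T)$, and on them each sum over episodes is at most $T$. Substituting (8), (10) and (11) into (6), and using Lemma 4 and $\Lambda=\widetilde O(\gamma^{-3})$, completes the proof. ∎

Because the bound is polynomial, the seller can do without prior knowledge asymptotically. Running Algorithm 1 with $K=\kappa=1/\gamma=\lceil\ln T\rceil$ and $c=1/T$ gives regret $\widetilde O(\sqrt T)$, for all large $T$, on every fixed instance with $\gamma>0$ and $\kappa<\infty$.

## 7 Conclusions

Under (A1)–(A3), finitely many unknown valuations lead to $\sqrt T$ regret even when the buyer has memory, reacts to purchases, and the benchmark is the best informed adaptive seller.

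Three questions remain open. First, the exponents in Theorem 3 are not optimized, and we do not know the right dependence on $K$. Second, Algorithm 1 enumerates models and plans exactly in each, so it is not computationally efficient. Can the same rate be obtained in polynomial time? Third, we have shown that (A2) and (A3) cannot be dropped, but we do not know whether (A1) can be weakened to a bound on the mixing time.

## Appendix A. Proof of Theorem 1

The lower bound of [5] moves mass between adjacent valuations so that only one price notices. We hide a product of $m$ such perturbations in a rare excursion of the chain. Fix a large $m$. Terms $o(1)$ vanish as $T\to\infty$, uniformly over histories, and constants in $O_m(\cdot)$ may depend on $m$.

**Instances.** Let $\mu$ give masses $\frac13,\frac13,\frac14,\frac1{12}$ to $0,\frac14,\frac12,1$. These four valuations have *position* $0$. The *main* prices $x_1=\frac14$ and $x_2=\frac12$ both earn $\frac16$ under $\mu$. They cut $[0,1]$ into three equally likely *groups*. Define the functions $\phi_1=(-1,1,0)$ and $\phi_2=(0,-1,1)$ on the groups.

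For each position $i\in\{1,\dots,m\}$, each sign and each group, add one valuation inside that group. Add one more per group for position $m+1$. This gives $K=6m+7$ valuations, which we place $\Omega(1/K)$ apart.

Put $f=1.6^m/\sqrt T$. For a key $a\in\{1,2\}^m$, the instance $\mathbb P_a$ starts from $\mu$ and moves as follows.

- From position $0$ or $m+1$, it goes to position $1$ with probability $2^mf$. From a position $1\le i\le m$, it goes to position $i+1$ with probability $1/2$. Otherwise it draws from $\mu$.
- At a position $1\le i\le m$, the group $g_i$ is uniform and the sign is $\sigma_i=\sigma_{i-1}\xi_i$. Here $\sigma_0=1$, and $\xi_i$ is a random sign with mean $\phi_{a_i}(g_i)$.
- At position $m+1$, the group has law $(1+\sigma_m\phi_1)/3$.

All rows dominate $\mu/2$, so $\gamma=1/2$. Let $\mathbb P_0$ be the i.i.d. instance with law $\mu$.

We may assume that the seller posts only these $K$ values, since raising a price to the next one changes no answer. Each price that is not main then loses $\Omega(1/K)$ under $\mu$. Let $N_{\rm off}$ count the rounds with such prices. We may assume $\mathbb E_0N_{\rm off}=O_m(\sqrt T)$, as otherwise $\mathbb P_0$ proves the theorem.

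**Predictions.** Given a main price and its answer, let $\psi_j$ be the conditional mean of $\phi_j$ for a uniform group. It is zero unless the price is $x_j$. At $x_j$ it has mean $0$, mean absolute value $2/3$ and second moment $1/2$. Set $\psi_j=0$ at prices that are not main.

For $t\ge m+2$, let $\Psi_t^a$ be the product of $\psi_{a_1},\dots,\psi_{a_m}$ evaluated at rounds $t-m,\dots,t-1$. For smaller $t$, let it be zero. Let $d_t$ be the conditional sale probability under $\mathbb P_a$ minus that under $\mathbb P_0$. We claim that
$$|d_t|=O_m(f)\ \text{ always},\qquad d_t=(1+o(1))\,\tfrac f3\,\Psi_t^a\,\mathbb I\{X_t=x_1\}\ \text{ if }X_{t-m},\dots,X_t\text{ are main}.\tag{12}$$

While position $0$ has conditional probability at least $1/2$, every possible answer has probability at least $1/24$. By induction on time, position $i\ge1$ then always has conditional probability at most $12^{i-1}2^mf$. This gives the first claim.

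For the second claim, note that at a main price only position $m+1$ changes the sale probability, and it changes it by $\sigma_m\mathbb I\{X_t=x_1\}/3$. An excursion that will be completed starts in round $t-m$ with conditional probability $(1+o(1))f$. During it, the first $m$ answers to main prices have the same law as under $\mu$. By the first claim, its posterior probability after these answers is still $(1+o(1))f$. Given the excursion and the answers, the mean of $\sigma_m$ is $\Psi_t^a$. This proves (12).

**The informed seller.** In each block of $m+1$ rounds, it posts $x_{a_1},\dots,x_{a_m}$. It then posts $x_1$ if $\Psi_t^a>0$, and $x_2$ otherwise. By (12), the first $m$ rounds of a block gain $o(f)$ in expectation, because $\Psi_t^a$ has mean $o(1)$. The last round gains $(1+o(1))\frac f{24}(2/3)^m$. Hence
$$\mathrm{OPT}_T\ge\frac T6+(1-o(1))\frac{fT\,(2/3)^m}{24(m+1)} .\tag{13}$$

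**The uninformed seller.** The sum $\sum_a(\Psi_t^a)^2$ is a product of $m$ factors $\psi_1^2+\psi_2^2$. Under $\mathbb P_0$, each has conditional mean at most $1/2$. By the chain rule and (12),
$$2^{-m}\sum_a\mathrm{KL}(\mathbb P_0\Vert\mathbb P_a)\le O(f^2T4^{-m})+O_m(f^2\,\mathbb E_0N_{\rm off})=O(0.64^m)+o(1).$$

Let $N_a$ count the rounds with $\Psi_t^a\ne0$, so that $\sum_aN_a\le T$. By Pinsker's inequality, the average over $a$ of $\mathbb E_aN_a$ is $O(0.8^mT)$. Also $\mathbb E_a(\Psi_t^a)^2\le(1+o(1))2^{-m}$.

For large $T$, a price that is not main loses more than the $O_m(f)$ that can be gained in the $m+1$ rounds it affects. By (12) and Cauchy–Schwarz, the revenue averaged over $a$ is therefore at most
$$\frac T6+2^{-m}\sum_af\sum_t\mathbb E_a|\Psi_t^a|\le\frac T6+O\big(fT\,0.4^{m/2}\big).$$
Since $\sqrt{0.4}<2/3$, comparison with (13) gives a key with regret $\Omega\big((16/15)^m\sqrt T/m\big)$. ∎

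## Appendix B. A pigeonhole lemma for seminorms

**Lemma 5.** *Let $F_1,\dots,F_{\bar k}$ be seminorms on $\mathbb R^D$ with $F_k(z)\le U\|z\|_2$. If $\|z_k\|_2+\sum_{j<k}F_j(z_k)\le B$ for all $k$, then*
$$\sum_k\min\{F_k(z_k),B\}\le4BD\ln(1+\bar kU).$$

*Proof.* Discard the indices with $F_k(z_k)=0$. By Hahn–Banach, choose $\ell_k$ with $\langle\ell_k,z_k\rangle=F_k(z_k)$ and $|\langle\ell_k,\cdot\rangle|\le F_k$. Let $A_1$ be the identity, and set
$$w_k=\|\ell_k\|_{A_k^{-1}},\qquad A_{k+1}=A_k+\ell_k\ell_k^\top/w_k .$$
Since $|\langle\ell_k,z\rangle|\le w_k\|z\|_{A_k}$, we have $\|z\|_{A_{k+1}}\le\|z\|_{A_k}+|\langle\ell_k,z\rangle|$. Thus $\|z\|_{A_k}\le\|z\|_2+\sum_{j<k}F_j(z)$ for all $z$.

It follows that $F_k(z_k)\le Bw_k$, and that all eigenvalues of each $A_k$ are at most $(1+\bar kU)^2$. Finally $\det A_{k+1}=(1+w_k)\det A_k$, so
$$\sum_k\min\{w_k,1\}\le2\sum_k\ln(1+w_k)\le4D\ln(1+\bar kU).\qquad∎$$

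## Appendix C. Regime switching bandits

In this problem a hidden chain on $K$ states has transition matrix $P$, whatever the learner does. Pulling one of $A$ arms, say $x$, in state $i$ gives a Bernoulli reward of mean $\mu(i,x)$. Regret is measured against the best policy that knows $P$ and $\mu$.

**Theorem 4.** *Suppose any two rows of $P$ have overlap at least $\gamma$. A learner who is given $\gamma$, and estimates of all entries of $P$ and $\mu$ accurate to $T^{-1/4}$ up to relabeling the states, can achieve regret $\mathrm{poly}(K,A,1/\gamma,\ln T)\sqrt T$.*

*Proof.* In Section 5, take $\Omega=\Sigma_\theta=\{1,\dots,K\}$, reward $y$, $P_0=P_1=P$ and $O(x,1)=\operatorname{diag}\mu(\cdot,x)$.

Build $\Theta$ from all instances with overlap at least $\gamma$ that are within $T^{-1/4}$ of the estimates. Round rows and stationary laws as in Section 6, and round means to multiples of $\zeta$ in $(0,1)$. Then $\operatorname{dist}_{\theta\theta'}(j)\le3(K+2)T^{-1/4}$ for every $j$, so $\Theta$ is narrow with this value of $\delta$. Also $\beta=O(K(K+A)\ln T)$.

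Run the episodes of Algorithm 1, pulling the optimal arm of $\theta_k$ directly and any arm in the idle rounds. There are no cells or hits, and (9) holds with no loss term. Steps 1, 2, 4 and 5 of the proof of Theorem 3 apply with $T_0=0$, $|\mathcal A|=A$ and $\eta=O(K^2L^2)$. ∎

Zhou et al. [19] assume that $P$ is invertible with positive entries and that $\mu$ has rank $K$. They show that spectral estimation from $m$ uniformly random pulls then has error $O(\sqrt{\ln(1/u)/m})$ with probability $1-u$, up to relabeling and with instance-dependent constants. Take $m=\lceil\sqrt T\ln^2T\rceil$, $u=1/T$ and $\gamma=1/\ln T$. For all large $T$, Theorem 4 then gives regret $\widetilde O(\sqrt T)$ under their assumptions, in place of $\widetilde O(T^{2/3})$.
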